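# Learning Neutral Generalized Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab suggested that neutrality may make the generalized scoring rules (GSRs) of a given degree of consistency $t$ efficiently PAC-learnable. We study this class for $m$ alternatives and any finite ballot format, with ties broken in a fixed order. Let $\ell$ be the number of irreducible constituents of the permutation representation on ballots. We prove that the Natarajan dimension is $\tilde O((mt)^8\ell)$. It is at least $\ell-2$ if $t\ge2$ and the format admits a nontrivial scoring rule. Hence polynomially many examples suffice for approval ballots, whereas for rankings the dimension is $(m!)^{1/2+o(1)}$ already at $t=2$. For rankings, polynomial sample complexity is restored for rules of polynomial order with rational scores. Assuming local pseudorandom generators, polynomial running time is impossible in both formats when $t\to\infty$.

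The upper bounds rest on a structure theorem that needs no continuity assumption: a neutral $t$-consistent rule is determined by nearly symmetric statistics of *pairs* of voters.

## 1 Introduction

Suppose that a designer decides elections by a rule that has never been written down. We observe past profiles and winners and wish to predict future winners. We know that the rule treats voters alike and treats alternatives alike. We also know that it has only $t$ cases: if two electorates fall under the same case and elect the same alternative, then so does their union. *What can such a rule look like, and how many elections must we observe to learn it?*

For a single case there is a classical answer. Smith (1973) and Young (1975) showed that anonymity, neutrality and consistency lead to scoring rules, and Procaccia et al. (2009) showed that scoring rules are efficiently learnable. Allowing finitely many cases leads to the generalized scoring rules of Xia and Conitzer (2008, 2009). Haghtalab (n.d.) studied their learnability in terms of two parameters, the order and the degree of consistency. She suggested that the neutral $t$-consistent GSRs might be learnable in polynomial time.

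The difficulty is that neutrality constrains the outcomes of a rule and not its division into cases. The averaging arguments that work for one case are therefore unavailable. Nor can degenerate profiles be ignored, since every election with fewer voters than possible ballots lies on the boundary of the space of profiles.

**Our Model:** Profiles are drawn independently from an unknown distribution and labelled by an anonymous, $t$-consistent rule that is neutral up to a fixed tie-breaking order. These axioms hold for electorates of all sizes. Ballots may be rankings, approval sets, grades, or any other finite format.

We obtain four groups of results.

- **Structure.** The winner is determined by the numbers of pairs of voters in certain events, each of which has at most $2m^2t^2$ images under renaming of the alternatives. This holds at every profile, and counts of single voters in such events do not suffice in general (Theorem 1 and Corollary 1).
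- **Sample complexity.** Suppose that $t\ge2$ and that the format admits a nontrivial scoring rule. Up to a factor $\tilde O((mt)^8)$, the Natarajan dimension equals the number of irreducible constituents of the representation on ballots (Theorems 4 and 5). For approval ballots, neutrality lowers the dimension from at least $2^m$ to a polynomial in $m$ and $t$.
- **Rankings.** For rankings the suggestion fails at $t=2$, even on elections with six voters (Theorem 6). However, $\mathrm{poly}(m,t,d)$ examples suffice for rules of order $d$ with rational scores (Theorem 7).
- **Running time.** Under a cryptographic assumption, no polynomial-time learner exists for rankings or approval ballots when $t\to\infty$. For approval ballots and polynomial $t$, one does exist if each example also reveals its case (Theorem 8).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the structural results, and Section 5 applies them to learning.

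## 2 Related Work

The closest work is that of Haghtalab (n.d.). She bounds the Natarajan dimension of $t$-consistent rules in terms of that of consistent rules on $mt$ alternatives. That reduction does not preserve neutrality, and without neutrality the dimension is at least the number of ballots. We follow her in separating cells pairwise and estimating a growth function. The geometric view of GSRs comes from Xia and Conitzer (2009) and Mossel, Procaccia and Rácz (2013).

Caragiannis and Fehrs (2022) prove polynomial sample bounds for approval-based committee scoring rules. Xia (2025) bounds the sample complexity of rules defined by a given number of hyperplanes, in terms of that number and the number of ballots. These classes are given by a parametrization, whereas ours is given only by axioms.

Farrell et al. (2022) show that the VC dimension of group-invariant half-spaces is the multiplicity of the trivial representation. In our setting every irreducible constituent contributes.

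Several tools are borrowed. Representations of the symmetric group were applied to voting by Daugherty et al. (2009). The principle that an object with a small orbit involves few points is familiar from Yannakakis (1991), where the symmetry of a description is assumed. Here we must extract symmetric objects from an asymmetric description. Theorem 6 uses the set systems of Grolmusz (2000) and the character computation behind matching vector codes (Efremenko, 2012; Dvir, Gopalan and Yekhanin, 2011). Our hardness result is a direct reduction from Daniely and Vardi (2021).

## 3 Preliminaries

### Ballots and Rules

Let $C=[m]$ with $m\ge2$, and let $\mathfrak S_m$ be the group of permutations of $C$. A *ballot format* is a nonempty finite set $B$ on which $\mathfrak S_m$ acts. The group then permutes the coordinates of $V=\mathbb Q^B$, which carries the standard inner product. We identify a ballot with its unit vector and write $\mathbf 1$ for the all-ones vector.

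A *profile* is a nonzero vector in $\mathbb N^B$, and a *rule* maps profiles to $C$. Rules are thus anonymous by construction.

**Definition 1.** A rule is *$t$-consistent* if the profiles can be partitioned into $t$ parts with the following property. Whenever $p$ and $q$ lie in one part and have the same winner, $p+q$ lies in that part and has that winner.

**Definition 2.** A rule $r$ is *neutral* if $r(p)=\min R(p)$ for a map $R$ from profiles to nonempty subsets of $C$ that satisfies $R(\sigma p)=\sigma R(p)$ for all $\sigma\in\mathfrak S_m$.

We write $\mathcal N_{B,t}$ for the class of neutral $t$-consistent rules. No symmetry is required of the partition.

### Generalized Scoring Rules

A rule $r$ is a *GSR of order at most $d$* if there is a map $f:B\to\mathbb R^d$, extended linearly, such that $r(p)$ depends only on the weak order of the coordinates of $f(p)$. It has *rational order at most $d$* if $f$ can be taken with values in $\mathbb Q^d$.

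Xia and Conitzer (2009) characterize the GSRs on rankings as the anonymous rules that are $t$-consistent for some $t$. We need only the following elementary part of their picture.

A *cone* is a set closed under addition and under multiplication by positive rationals. It need not contain $0$. A *cell* consists of the profiles in one part that have one winner, so there are $mt$ cells, some possibly empty. All positive integer multiples of a profile lie in its cell. By scaling, we may therefore extend the rule and its cells to
$$X=\mathbb Q^B_{\ge0}\setminus\{0\}.$$
The cells are then cones that partition $X$. Subspaces and convexity are over $\mathbb Q$ unless stated otherwise.

**Lemma 1.** *A nonempty convex set that is covered by finitely many affine subspaces lies in one of them.*

*Proof.* Suppose not. For each $i$, choose an affine function $\psi_i$ that vanishes on the $i$th subspace and a point $x_i$ of the set with $\psi_i(x_i)\ne0$. Choose a rational $\lambda>0$ that is a root of none of the nonzero polynomials $\sum_j\lambda^j\psi_i(x_j)$. The convex combination of the $x_j$ with weights proportional to $\lambda^j$ lies in none of the subspaces. □

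### Symmetry

The *copies* of a vector, set or subspace are its distinct images under $\mathfrak S_m$. Write $V$ as an orthogonal sum of irreducible invariant subspaces. The number $\ell=\ell(B)$ of summands is the *length* of the format.

| Ballots | Number of ballots | Length $\ell$ |
|---|---|---|
| Approval sets | $2^m$ | $\lfloor m^2/4\rfloor+m+1$ |
| Grades from $[g]$ | $g^m$ | at most $(m+1)^{g(g+1)/2}$ |
| Rankings | $m!$ | $I_m=(m!)^{1/2+o(1)}$ |

Here $I_m$ is the number of $\sigma\in\mathfrak S_m$ with $\sigma^2=\mathrm{id}$. The values follow from standard facts (Sagan, 2001).

For grades, Young's rule says that $\ell$ counts the semistandard tableaux with $m$ boxes and entries in $[g]$. Such a tableau is determined by the number of entries $j$ in each row $i\le j$. Approval is the case $g=2$.

For rankings, $V$ is the regular representation. Thus $\ell=\sum_\lambda d_\lambda=I_m$, where the $d_\lambda$ are the dimensions of the $e^{O(\sqrt m)}$ irreducible representations and $\sum_\lambda d_\lambda^2=m!$.

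Let $V_{\le e}$ be the sum of the summands of dimension at most $e$. It contains every invariant subspace of dimension at most $e$. Taking the sum of all copies of a subspace $M$ therefore shows that
$$M\text{ has at most }e\text{ copies}\quad\Longrightarrow\quad M\subseteq V_{\le e\dim M}.\tag{1}$$
Clearly $\dim V_{\le e}\le e\ell$. Liebeck and Shalev (2004) proved that $\sum_\lambda d_\lambda^{-1}$ is bounded by an absolute constant. For rankings this gives
$$\dim V_{\le e}=\sum_{d_\lambda\le e}d_\lambda^2\le e^3\sum_\lambda d_\lambda^{-1}=O(e^3).\tag{2}$$

The *count* of an event $E\subseteq B$ at $p$ is $\sum_{b\in E}p_b$. The *pair count* of an event $E\subseteq B\times B$ is $\sum_{(b,b')\in E}p_bp_{b'}$. For example, the event "$a$ is ranked first" has $m$ copies, and "$a$ is ranked above $a'$" has $m(m-1)$.

## 4 Properties of Neutral GSRs

Throughout this section we fix $r\in\mathcal N_{B,t}$ and its cells. Put
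$$D=2m^2t^2,\qquad K=(m-1)t^2.$$
Let $Z\subseteq V$ be the common kernel of the counts of all events $E\subseteq B$ with at most $D$ copies. This subspace is invariant and does not depend on $r$. By (1), $Z^\perp\subseteq V_{\le D}$.

Let $W=\{p\in X:r(p)=1\}$, and let $G$ be the stabilizer of alternative $1$. Then $W$ is $G$-invariant. If $\tau_a$ exchanges $1$ and $a$, neutrality gives
$$r(p)=\min\{a:\tau_ap\in W\}.\tag{3}$$
There are $K$ pairs $(S,T)$ in which $S$ is a cell with winner $1$ and $T$ is a cell with another winner. Since $G$ has index $m$, an object with at most $2K$ images under $G$ has at most $D$ copies.

Our method is to define families of subspaces from $W$ alone, so that $G$ permutes them. We then use the cells to show that each family has few maximal members.

### Switches

A *switch* is a pair $(x,v)\in X\times V$ such that, for all small rational $\eta>0$, we have $x+\eta v\in X$ and exactly one of $x$ and $x+\eta v$ is in $W$. We call $x$ its *base* and $v$ its *direction*.

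Each cell meets a line in a convex set, so $x+\eta v$ lies in a single cell for all small $\eta>0$. The *type* of the switch is the ordered pair formed by the cell of $x$ and this cell. There are at most $2K$ types, and the switches of one type form a cone in $V\times V$.

Let $\kappa$ be an inclusion-preserving map from subspaces to subspaces that commutes with $G$. A subspace $U$ is *$\kappa$-critical* if some nonempty cone of switches has bases spanning $U$ and all its directions in $\kappa(U)$. Such a cone is a *witness*.

**Lemma 2.** *For any such $\kappa$ the following hold.*

1. *Every critical subspace has a witness whose switches are all of one type. If any subspace has a witness of type $c$, then one such subspace $U_c$ contains all the others.*
2. *Every maximal critical subspace is one of the $U_c$ and has at most $D$ copies.*
3. *If $U$ is critical, there are finitely many switches whose bases span $U$ and all of whose positive combinations $(x,v)$ are switches with $v\in\kappa(U)\setminus U$.*

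*Proof.* Split a witness $Y$ for $U$ into cones $Y_c$ according to type. The bases of $Y$ form a convex set, which is covered by the spans of the bases of the $Y_c$. By Lemma 1, some $Y_c$ is a witness.

If $U$ and $U'$ have witnesses of type $c$, then the cone generated by both witnesses consists of switches of type $c$. Its bases span $U+U'$, and its directions lie in $\kappa(U)+\kappa(U')\subseteq\kappa(U+U')$. The subspaces with a witness of type $c$ are thus closed under sums, which proves part 1.

It follows that there are at most $2K$ maximal critical subspaces. Criticality does not refer to the cells, so $G$ permutes them. This proves part 2.

For part 3, choose switches $(x_i,v_i)$ from a witness of one type so that the $x_i$ span $U$. A positive combination $(x,v)$ is a switch with $v\in\kappa(U)$. If $v\in U$, then for small $\eta$ the vector $x+\eta v$ is again a positive combination of the $x_i$. It therefore lies in the cell of $x$, which is impossible for a switch. □

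**Lemma 3.** *There is a $G$-invariant family $\mathcal L^*$ of subspaces, which is a union of at most $2K$ chains, such that for every switch $(x,v)$ some member of $\mathcal L^*$ contains $x$ but not $v$.*

*Proof.* Start with $\mathcal L_0=\emptyset$. Given a $G$-invariant family $\mathcal L_j$, let $\kappa_j(U)$ be the intersection of its members that contain $U$, or $V$ if there are none. Form $\mathcal L_{j+1}$ by adding all maximal $\kappa_j$-critical subspaces. This family is again $G$-invariant.

Let $U_{c,j}$ be the subspace $U_c$ of Lemma 2 for $\kappa_j$, or $0$ if it does not exist. Since $\kappa_{j+1}(U)\subseteq\kappa_j(U)$, we have $U_{c,j+1}\subseteq U_{c,j}$. Every subspace that we add therefore belongs to one of the chains $(U_{c,j})_j$.

If $U=U_{c,j}$ is added, then $\kappa_{j+1}(U)=U$. By Lemma 2(3), $U$ is no longer critical, so $U_{c,j+1}\ne U_{c,j}$. Thus $\sum_c\dim U_{c,j}$ decreases strictly until no critical subspace remains.

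Let $\mathcal L^*$ be the final family. If every member containing the base of a switch $(x,v)$ also contained $v$, the positive multiples of $(x,v)$ would witness that $\mathbb Qx$ is critical. □

### Walls

The next lemma concerns changes of outcome that the counts defining $Z$ do not detect.

**Lemma 4.** *If $p\in W$, $q\in X\setminus W$ and $p-q\in Z$, then $(p,q-p)$ or $(q,p-q)$ is a switch.*

*Proof.* Call a subspace $U$ *split* if there are $x,y\in U$ with $x-y\in Z$ such that all points of $U$ near $x$ lie in $W$ and all points of $U$ near $y$ lie in $X\setminus W$.

If neither pair is a switch, the segment from $p$ to $q$ begins with an interval in $W$ and ends with an interval outside $W$. Then the plane spanned by $p$ and $q$ is split. It thus suffices to show that no subspace is split.

*Step 1: there are few maximal split subspaces.* Say that $U$ is *$(S,T)$-split* if the two neighborhoods can be taken inside the cells $S$ and $T$.

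Every split subspace is $(S,T)$-split for some pair. Indeed, partition a small ball of vectors $u\in U$ into convex sets according to the cells of $x+u$ and $y+u$. By Lemma 1, one of these sets affinely spans $U$. It contains a simplex and hence has an interior point.

The sum of two $(S,T)$-split subspaces is $(S,T)$-split, as we see by adding the points and their neighborhoods. Hence, for each pair $(S,T)$, at most one maximal split subspace is $(S,T)$-split.

*Step 2: an arrangement of hyperplanes.* Fix a subspace $U$ with real span $U_{\mathbb R}$, and let $S,T$ be any two distinct cells that meet $U$. The cone $(S\cap U)-(T\cap U)$ does not contain $0$. Neither does its real convex hull, because a feasible rational linear system has a rational solution. So there is a unit vector $h_{S,T}\in U_{\mathbb R}$ whose inner product is nonnegative on $S\cap U$ and nonpositive on $T\cap U$.

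Fix these vectors, and let $\mathcal H$ be the set of hyperplanes of $U_{\mathbb R}$ orthogonal to them. Within any open chamber of $\mathcal H$, all points of $X$ lie in one cell.

*Step 3: every split subspace has a wall.* A *wall* of $U$ is a unit vector $h\in U_{\mathbb R}$ with two properties. First, $h$ is not orthogonal to $U\cap Z$. Second, in some ball of $U_{\mathbb R}$ centered on $h^\perp$, the rational points on the positive side lie in $W$ and those on the negative side lie in $X\setminus W$.

Let $x,y$ show that $U$ is split. By convexity, all points of $U$ near the segment $[x,y]$ lie in $X$. Translate the segment by a small vector of $U$ so that its endpoints avoid $\mathcal H$ and it meets no intersection of two distinct members of $\mathcal H$. This is possible because only finitely many proper affine subspaces of translations are excluded.

Along the real segment, some hyperplane is crossed from a chamber whose points of $X$ are in $W$ to one whose points are not. Its unit normal $h$ with $\langle h,x-y\rangle>0$ is a wall.

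*Step 4: there are few walls.* Let $h$ be a wall of a maximal split subspace $U$. Move the center of its ball within $h^\perp$ and shrink the ball, so that it meets no member of $\mathcal H$ other than $h^\perp$. The rational points of the two open half-balls then lie in cells $S$ and $T$. Since $h_{S,T}$ weakly separates these half-balls, $h=h_{S,T}$.

Moreover, $U$ is $(S,T)$-split. To see this, take a short vector $v\in U\cap Z$ with $\langle h,v\rangle>0$, and use the points $z\pm v$ for a rational $z$ close enough to the center.

By Step 1, the pair $(S,T)$ determines $U$, and hence $h$. There are thus at most $K$ such pairs $(U,h)$. Their definition does not refer to the cells, so $G$ permutes them. Hence $h$ has at most $D$ copies, and so does each level set of $h$, viewed as a function on $B$.

Consequently $h$ is orthogonal to $Z$, which contradicts the definition of a wall. By Step 3, no split subspace exists. □

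### The Structure Theorem

**Theorem 1.** *For every $r\in\mathcal N_{B,t}$ there is an $\mathfrak S_m$-invariant family $\mathcal L$ of subspaces with the following properties.*

1. *$\mathcal L$ is a union of at most $D$ chains, and each member has at most $D$ copies.*
2. *If $p,q\in X$ satisfy $p-q\in Z$ and lie in the same members of $\mathcal L$, then $r(p)=r(q)$.*

*Proof.* Let $\mathcal L=\bigcup_a\tau_a\mathcal L^*$. This family is invariant and is a union of at most $2mK\le D$ chains. The copies of a member have equal dimension, so each chain contains at most one of them.

Let $p,q$ be as in part 2. By Lemma 3, neither $(p,q-p)$ nor $(q,p-q)$ is a switch. By Lemma 4, $p\in W$ if and only if $q\in W$. The same argument applies to $\tau_ap$ and $\tau_aq$, and (3) finishes the proof. □

**Corollary 1.** *Let $r\in\mathcal N_{B,t}$. If two profiles have equal pair counts for every event $E\subseteq B\times B$ with at most $2m^2t^2$ copies, then they have the same winner.*

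*Proof.* The event $B\times B$ gives the number of voters. The events $E\times B$ then give the counts that define $Z$.

For $L\in\mathcal L$, let $\Pi$ be the matrix of the orthogonal projection onto $L^\perp$. It has at most $D$ copies, and so do its level sets in $B\times B$. The pair counts therefore determine $p^\top\Pi p$, which vanishes exactly when $p\in L$. Now apply Theorem 1. □

### Rules of Small Rational Order

When the rational order is small, linear statistics suffice.

**Theorem 2.** *If $r\in\mathcal N_{B,t}$ has rational order at most $d$, then $r(p)$ depends only on the orthogonal projection of $p$ onto $V_{\le dD}$.*

*Proof.* Let $f:B\to\mathbb Q^d$ represent $r$, and put $Z'=(V_{\le dD})^\perp\subseteq Z$. By Lemma 4 and (3), it suffices to show that no switch has its direction in $Z'$. Suppose that one does, and let $U$ be a maximal critical subspace for the constant map $\kappa=Z'$.

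Consider the linear forms $u\mapsto u_b$ and $u\mapsto f(u)_i-f(u)_j$. Their signs determine membership in $X$ and in $W$. By Lemmas 1 and 2(3), there is a switch $(x,v)$ with $x\in U$ and $v\in Z'\setminus U$ such that each of these forms that vanishes at $x$ vanishes on all of $U$.

Let $U'\supseteq U$ be the common kernel of the forms that vanish at $x$. For small $u\in U'$, all signs at $x+u$ agree with those at $x$. For small $\eta>0$, all signs at $x+u+\eta v$ agree with those at $x+\eta v$. So the pairs $(x+u,v)$ are switches, and their positive multiples witness that $U'$ is critical. By maximality, $U'=U$.

The set $E=\{b:x_b=0\}$ consists of the coordinates that vanish on $U$, so it has at most $D$ copies by Lemma 2(2). Hence $\sum_{b\in E}v_b=0$. Also $v_b\ge0$ on $E$, because $x+\eta v\in X$. It follows that $v\in\mathbb Q^{B\setminus E}$.

Inside $\mathbb Q^{B\setminus E}$, the subspace $U$ is cut out by forms in the span of the $d$ rational coordinates of $f$. Its orthogonal complement $M$ in that space therefore has dimension at most $d$. Since $M$ is determined by $U$, it has at most $D$ copies, and (1) gives $M\subseteq V_{\le dD}$. Thus $v\perp M$, so $v\in U$, a contradiction. □

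## 5 Learning Neutral GSRs

We now turn the structural results into sample bounds, prove lower bounds, and consider running time.

### Background on Learning Theory

Let $\mathcal F$ be a class of $[m]$-valued functions. It *shatters* a set $Q$ if there are $f_1,f_2\in\mathcal F$, differing everywhere on $Q$, such that every way of choosing between $f_1$ and $f_2$ at the points of $Q$ is realized by a member of $\mathcal F$. The *Natarajan dimension* $\text{N-Dim}(\mathcal F)$ is the largest size of a shattered set.

The *growth function* $\pi_{\mathcal F}(s)$ is the largest number of labellings that $\mathcal F$ induces on $s$ points. If a set of size $s$ is shattered, then $\pi_{\mathcal F}(s)\ge2^s$.

**Theorem 3** (Ben-David et al., 1995; see also Daniely et al., 2015). *Let $\nu=\text{N-Dim}(\mathcal F)$. For any distribution on labelled examples, each of the following holds with probability at least $1-\delta$.*

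1. *After $O((\nu\log m\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ examples, every member of $\mathcal F$ that fits them has error at most $\epsilon$.*
2. *After $O((\nu\log m+\log\frac1\delta)/\epsilon^2)$ examples, every empirical risk minimizer has error within $\epsilon$ of the best in $\mathcal F$.*

*Conversely, for $\nu\ge2$ and small $\epsilon,\delta$, every PAC learner for $\mathcal F$ needs $\Omega(\nu/\epsilon)$ examples.*

We also use a standard consequence of Sauer's lemma. As $\phi$ ranges over a $k$-dimensional space of real functions on $s$ points, there are at most $(s+1)^k$ sets $\{\phi>0\}$.

A *system of separators* for a rule on a sample $Q$ assigns a function $\phi_{S,T}$ to each ordered pair of cells with different winners. This function must be positive on $Q\cap S$ and negative on $Q\cap T$. There are at most $D$ such pairs.

The sets $\{\phi_{S,T}>0\}$ determine the rule on $Q$. Indeed, the cell $S$ containing $p$ satisfies $\phi_{S,T}(p)>0$ for all $T$, and no cell with a different winner has this property.

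### The Upper Bound

The chains of Theorem 1 lie in a space of dimension $|B|$. The next lemma bounds their length in terms of $\ell$ instead.

**Lemma 5.** *If $0=M_0\subsetneq M_1\subsetneq\dots\subsetneq M_k\subseteq V$ and each $M_i$ has at most $D$ copies, then $k\le D^2\ell$.*

*Proof.* Let $\Theta$ multiply each irreducible summand of $V$ by the reciprocal of its dimension. Then $\Theta$ is positive definite and has trace $\ell$.

The subspaces $J_i=M_i\cap M_{i-1}^\perp$ are mutually orthogonal, and each has at most $D^2$ copies. By (1), every unit vector $u$ in the real span of $J_i$ satisfies
$$\langle u,\Theta u\rangle\ge\frac1{D^2\dim J_i}.$$
Summing over orthonormal bases of these spans gives $\ell\ge k/D^2$. □

**Lemma 6.** *Let $r$ and $\mathcal L$ be as in Theorem 1. For each subspace $L$, let $\rho_L$ be any function that is zero on $L$ and positive elsewhere. Let $A,A'$ be finite subsets of two cells with different winners. Then some function*
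$$\phi=\langle h,\cdot\rangle+\sum_{L\in\mathcal L\cup\mathcal K}c_L\rho_L$$
*is positive on $A$ and negative on $A'$. Here $h\in Z^\perp$, and $\mathcal K$ is a chain of subspaces, each spanned by $Z$ and some points of $A\cup A'$.*

*Proof.* We use induction on $|A|+|A'|$. If one set is empty, take $\phi=\pm\langle\mathbf 1,\cdot\rangle$.

Otherwise we find a function $\psi$ that is nonnegative on $A$, nonpositive on $A'$, and not identically zero on their union. Induction gives a separator $\phi'$ for the points where $\psi$ vanishes. Then $\phi=\psi+\eta\phi'$ works for small rational $\eta>0$. There are three cases.

(a) Some $L\in\mathcal L$ contains exactly one of the sets $A,A'$. Take $\psi=\pm\rho_L$.

(b) The subspaces $Z+\operatorname{span}A$ and $Z+\operatorname{span}A'$ differ. One of them, say $L$, contains exactly one of $A,A'$. Take $\psi=\pm\rho_L$. The remaining points lie in $L$, so $L$ can be added to the chain given by induction.

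(c) Some $\psi=\langle h,\cdot\rangle$ with $h\in Z^\perp$ has the required signs and is not identically zero on $A\cup A'$.

Suppose that all three cases fail. For $(\lambda,\mu)\in\mathbb Q^A\times\mathbb Q^{A'}$, put
$$p=\sum_{x\in A}\lambda_xx,\qquad q=\sum_{y\in A'}\mu_yy.$$
Let $F$ be the subspace of pairs with $p-q\in Z$. Since (c) fails, Stiemke's theorem of the alternative gives a strictly positive element of $F$. The strictly positive elements therefore form a convex set that spans $F$. Since (b) fails, $F$ projects onto both $\mathbb Q^A$ and $\mathbb Q^{A'}$.

Since (a) fails, each $L\in\mathcal L$ contains both of $A,A'$ or neither. If it contains neither, the conditions $p\in L$ and $q\in L$ define proper subspaces of $F$. By Lemma 1, some strictly positive element of $F$ avoids all these subspaces.

The resulting $p$ and $q$ lie in the same members of $\mathcal L$ and differ by an element of $Z$. They also lie in cells with different winners. This contradicts Theorem 1. □

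**Theorem 4.** *For every ballot format $B$ of length $\ell$ and every $t\ge1$,*
$$\text{N-Dim}(\mathcal N_{B,t})=O\big((mt)^8\,\ell\,\log^2(mt\ell)\big).$$

*Proof.* Fix a sample $Q$ of $s$ profiles. Put $\Lambda=D^2\ell$ and $e=\dim Z^\perp\le D\ell$. Every subgroup of $\mathfrak S_m$ has a generating set of size at most $\log_2m!$. Hence the number $\Sigma$ of subgroups satisfies $\log_2\Sigma\le(m\log_2m)^2$.

We first describe briefly how a chain $L_1\subset L_2\subset\cdots$ of $\mathcal L$ meets $Q$. Let $H_i$ be the stabilizer of $L_i$, which has index at most $D$. Start with $M=0$ and process the $L_i$ in order. While some $p\in Q\cap L_i$ lies outside $M$, replace $M$ by the span of the $H_i$-images of $M+\mathbb Qp$.

During stage $i$ we have $M\subseteq L_i$, and at its end $Q\cap M=Q\cap L_i$. Each step strictly enlarges $M$ and produces a subspace with at most $D$ copies. By Lemma 5 there are at most $\Lambda$ steps in total. Each step is specified by a subgroup and a sample point.

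Doing this for all $D$ chains, we obtain a list of at most $D(\Lambda+1)$ subsets of $Q$ that includes $Q\cap L$ for every $L\in\mathcal L$. As $r$ varies, there are at most $(s\Sigma+1)^{D\Lambda}$ possible lists.

Now form a system of separators by Lemma 6, taking $\rho_L$ to be the indicator of the complement of $L$. For each separator, the members of $\mathcal K$ are among the subspaces $Z+\operatorname{span}(p_1,\dots,p_j)$ for one sequence of at most $e$ sample points. There are at most $(s+1)^e$ such sequences. Given the list and the sequence, the restriction of the separator to $Q$ lies in a known space of dimension at most $2e+1+D(\Lambda+1)$. Therefore
$$\pi_{\mathcal N_{B,t}}(s)\le(s\Sigma+1)^{D\Lambda}\,(s+1)^{D(3e+1+D(\Lambda+1))}.$$
The logarithm of this bound is $O(D^4\ell(\log(s+1)+\log^2m))$. So $\pi_{\mathcal N_{B,t}}(s)\ge2^s$ forces $s=O(D^4\ell\log^2(D\ell))$. □

### The Lower Bound

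A *balanced score* is a family $w_1,\dots,w_m\in V$ with $\sigma w_a=w_{\sigma(a)}$ and $\sum_aw_a=0$. The format *admits a nontrivial scoring rule* if it has a nonzero balanced score. Centered Borda scores and centered grades show that this holds for rankings, approval sets, and $g\ge2$ grades.

Given a balanced score and an $\mathfrak S_m$-invariant subspace $L$, define
$$R_L(p)=\begin{cases}C&\text{if }p\in L,\\ \{a:\langle w_a,p\rangle\ge0\}&\text{otherwise,}\end{cases}\qquad r_L(p)=\min R_L(p).$$

**Lemma 7.** *The rule $r_L$ belongs to $\mathcal N_{B,2}$ and is a GSR of order at most $m+2$.*

*Proof.* The set $R_L(p)$ is nonempty because the scores sum to zero, and neutrality is immediate. Let $h$ be a combination of a rational basis of $L^\perp$ whose real coefficients are linearly independent over $\mathbb Q$. A rational vector $p$ lies in $L$ exactly when $\langle h,p\rangle=0$.

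Viewing $w_a$ and $h$ as linear forms, alternative $1$ wins on the two disjoint cones
$$\{w_1\ge0\}\quad\text{and}\quad\{w_1<0,\ h=0\}.$$
Alternative $a>1$ wins on the two disjoint cones
$$\{w_1,\dots,w_{a-1}<0\le w_a,\ \pm h>0\}.$$
Placing one cone for each winner in each part proves 2-consistency. The map $f=(w_1,\dots,w_m,h,0)$ gives the bound on the order. □

Any two of these cells lie in complementary half-spaces, so $r_L$ also fits the geometric model used by Haghtalab.

**Theorem 5.** *If $t\ge2$ and $B$ admits a nontrivial scoring rule, then $\text{N-Dim}(\mathcal N_{B,t})\ge\ell-2$.*

*Proof.* Fix a nonzero balanced score. The numbers $\langle w_a,\mathbf 1\rangle$ are equal and sum to zero, so they vanish. The span of the $w_a$ is a nonzero quotient of the irreducible standard representation. Hence $V_0=\operatorname{span}(\mathbf 1,w_1,\dots,w_m)$ is a sum of two irreducible subspaces.

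Decompose $V_0^\perp$ into irreducible subspaces $V_1,\dots,V_{\ell-2}$, and choose nonzero $v_i\in V_i$. For a small rational $\eta>0$, let $p_i$ be a profile proportional to $\mathbf 1-\eta w_1+\eta v_i$. Then $\langle w_1,p_i\rangle<0$.

For $I\subseteq[\ell-2]$, the subspace $L=V_0+\sum_{i\in I}V_i$ contains $p_i$ exactly when $i\in I$. Thus $r_L(p_i)=r_V(p_i)=1$ for $i\in I$, and $r_L(p_i)=r_{\{0\}}(p_i)\ne1$ otherwise. The $p_i$ are therefore shattered. □

The rule $r_{V_0}$ also shows that pairs are needed in Corollary 1 whenever $Z\ne0$. Since $Z\subseteq V_0^\perp$, adding a small nonzero vector of $Z$ to $\mathbf 1-\eta w_1$ changes the winner without changing any of the counts that define $Z$.

Theorems 4 and 5 and the table in Section 3 give the following.

**Corollary 2.** *For approval ballots, $\text{N-Dim}(\mathcal N_{B,t})=\tilde O(m^{10}t^8)$. For any fixed number of grades, the dimension is polynomial in $m$ and $t$. For rankings and $2\le t\le2^{O(m)}$, it is $(m!)^{1/2+o(1)}$.*

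Without neutrality the dimension is at least $|B|$, even for $t=1$. The rules that choose between alternatives $1$ and $2$ by the sign of a linear form shatter the one-voter profiles.

### Learnability with Rankings

The profiles in Theorem 5 are very large. For rankings, however, small elections already rule out polynomial sample complexity.

**Theorem 6.** *For rankings, $\mathcal N_{B,2}$ shatters $m^{\Omega(\log m/\log\log m)}$ profiles with six voters each. It also shatters $2^{\Omega(\sqrt m)}$ profiles with at most $\sqrt m$ voters each.*

*Proof.* Let $nk\le m-1$. Suppose that $u_i,v_i\in\mathbb Z_n^k$, for $i\in[s]$, satisfy $u_j\cdot v_i=0$ exactly when $i=j$. We shatter $s$ profiles with $n$ voters each.

Embed $\Gamma=\mathbb Z_n^k$ in $\mathfrak S_m$ by $k$ disjoint cycles that fix alternative $1$. Fix a ranking with $1$ last, and let $b(\gamma)$ be its image under $\gamma\in\Gamma$. Put
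$$p_j=\sum_{\lambda\in\mathbb Z_n}b(\lambda u_j).$$
For the centered Borda score we have $\langle w_1,p_j\rangle<0$.

Let $\omega$ be a primitive $n$th root of unity. Define a linear map $\chi_i:V\to\mathbb C$ by $\chi_i(b(\gamma))=\omega^{\gamma\cdot v_i}$, with value zero on all other rankings. The action on rankings is free, so $\chi_i(\sigma p_j)=0$ for $\sigma\notin\Gamma$. For $\gamma\in\Gamma$,
$$\chi_i(\gamma p_j)=\omega^{\gamma\cdot v_i}\sum_{\lambda\in\mathbb Z_n}\omega^{\lambda\,u_j\cdot v_i},$$
which is nonzero exactly when $i=j$.

So the span $L$ of all copies of the $p_j$ with $j\in I$ contains $p_i$ exactly when $i\in I$. As in Theorem 5, the rules $r_L$ shatter the $p_i$.

Grolmusz (2000) constructs $\exp(\Omega(\log^2k/\log\log k))$ subsets of $[k]$ whose sizes are divisible by $6$ and whose pairwise intersection sizes are not. Their incidence vectors, with $n=6$ and $k=\lfloor(m-1)/6\rfloor$, give the first claim.

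For the second claim take $n=k=\lfloor\sqrt{m-1}\rfloor$. For $x\in\{0,1\}^{n-1}$, let $u_x=(1,x)$ and $v_x=(|x|,\mathbf 1-2x)$. Then $u_x\cdot v_y$ is the Hamming distance between $x$ and $y$, which is less than $n$. □

These rules test for exact linear coincidences, and they achieve small order through irrational scores. The next theorem shows that both features are essential. Following Young's continuity axiom, call a profile $p$ *stable* if, for every profile $q$, we have $r(kp+q)=r(p)$ for all large $k$.

**Theorem 7.** *Let $B$ be the set of rankings.*

1. *The rules in $\mathcal N_{B,t}$ of rational order at most $d$ have Natarajan dimension $O(d^3(mt)^8\log(mtd))$.*
2. *There is a learner that, for every target in $\mathcal N_{B,t}$ and every distribution, achieves error at most $\epsilon+\Pr[p\text{ is not stable}]$ with probability $1-\delta$. It uses $O(((mt)^8\log^2(mt)+\log\frac1\delta)/\epsilon^2)$ examples.*

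*Proof.* Let $\mathcal C_e$ be the class of $t$-consistent rules whose extension to $X$ depends only on the projection onto $V_{\le e}$. For such a rule, cells with different winners have disjoint convex projections. Finite subsets of them can therefore be strictly separated by affine functions of the projection. Thus
$$\pi_{\mathcal C_e}(s)\le(s+1)^{D(1+\dim V_{\le e})},$$
and (2) gives $\text{N-Dim}(\mathcal C_e)=O(De^3\log(De))$. Part 1 follows from Theorem 2 with $e=dD$.

For part 2, use Lemma 1 to choose a profile $z$ outside every member of $\mathcal L$ other than $V$. Define $r^\circ(p)=r(p+\eta z)$ for all sufficiently small $\eta>0$. Assigning $p$ to the cell of $p+\eta z$ partitions $X$ into cones, so $r^\circ$ is $t$-consistent.

For small $\eta>0$, the point $p+\eta z$ lies in no proper member of $\mathcal L$. Theorem 1 therefore shows that $r^\circ(p)=r^\circ(q)$ whenever $p-q\in Z$. Hence $r^\circ\in\mathcal C_D$. Since $r^\circ$ agrees with $r$ on stable profiles, the claim follows from Theorem 3(2) applied to $\mathcal C_D$. □

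Suppose that the cells of a rule are separated pairwise by half-spaces with rational normals. The construction in Haghtalab's Theorem 5 then gives rational order at most $\binom{mt}2+1$. Thus the neutral rules in her geometric model have sample complexity polynomial in $m$ and $t$ if the normals are rational. If real normals are allowed, they require exponentially many examples.

### Running Time

We use the following result of Daniely and Vardi (2021). Assume that for every constant $c>1$ there is a predicate of constant arity for which Goldreich's generator on a random hypergraph, stretching $k$ bits to $k^c$ bits, has distinguishing advantage at most $1/3$ against polynomial-time algorithms. Then, for every function $t(k)\to\infty$, intersections of $t(k)$ half-spaces over $\{0,1\}^k$ are not PAC-learnable in polynomial time, even improperly.

**Theorem 8.**

1. *Under this assumption, if $t(m)\to\infty$, then $\mathcal N_{B,t}$ is not PAC-learnable in polynomial time for rankings or for approval ballots. This holds for rules of rational order at most $mt+1$ and profiles with fewer than $m$ voters.*
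2. *Fix a constant $c$. For approval ballots and $t\le m^c$, the class $\mathcal N_{B,t}$ is improperly PAC-learnable in polynomial time if each example is labelled with its cell.*

*Proof.* For part 1, choose ballots $b_0,\dots,b_{m-2}$ as follows. For rankings, $b_j$ places alternative $1$ in position $j+1$. For approval, $b_j=\{1,\dots,j+1\}$.

Any rational values of $\langle w_1,b_j\rangle$ are attained by some balanced score. For rankings, choose the weight of the last position so that the positional weights sum to zero. For approval, choose the score of unapproved alternatives to balance each ballot size, and give the empty and full ballots score zero.

Map $x\in\{0,1\}^{m-2}$ to the profile $p_x=b_0+\sum_jx_jb_j$. An intersection of $t$ half-spaces can then be written as
$$\{x:\langle w^i_1,p_x\rangle<0\text{ for all }i\in[t]\}$$
for balanced scores $w^1,\dots,w^t$. Let $r(p)$ be the least $a$ such that $\langle w^i_a,p\rangle\ge0$ for some $i$.

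This rule is neutral and has rational order at most $mt+1$. Partitioning the profiles by the least such $i$ for the winner shows that it is $t$-consistent. Finally, $r(p_x)\ne1$ exactly when $x$ is in the intersection. A learner for $r$ therefore learns the intersection.

For part 2, apply Lemma 6 with $\rho_L$ equal to the squared distance from $L$. For $L\in\mathcal L$, this is a linear combination of pair counts of events with at most $D$ copies, as in Corollary 1. For $L\supseteq Z$, it is a linear combination of products of two of the counts that define $Z$. Every separator is thus a linear combination of counts and pair counts of events with at most $D^2$ copies.

There is a constant $k=k(c)$ such that, for large $m$, every subgroup of index at most $D^2$ contains all even permutations that fix some set $I$ of $k$ alternatives pointwise (Dixon and Mortimer, 1996, Theorem 5.2B). Among any five alternatives outside $I$, two are treated alike by both of two given ballots $b,b'$. Hence the restriction to even permutations does not affect the orbit of $(b,b')$. That orbit is determined by
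$$(b\cap I,\ b'\cap I,\ |b|,\ |b'|,\ |b\cap b'|).$$
Likewise, the orbit of a single ballot is determined by $(b\cap I,|b|)$.

The counts of these orbits, over all $I$, are polynomially many efficiently computable features, and every separator is linear in them. Given the cell labels, linear programming finds a system of separators for the sample.

Predict the winner of the first cell $S$ with $\phi_{S,T}(p)>0$ for all $T$, and predict $1$ if there is none. This predictor fits the sample. By Sauer's lemma, the class of all such predictors has polynomial Natarajan dimension, so Theorem 3(1) applies. □

## 6 Conclusions

Neutral consistent rules score voters one at a time. We have shown that neutral $t$-consistent rules need to examine voters only two at a time, through events with $O(m^2t^2)$ copies. For $t\ge2$ and formats that admit a nontrivial scoring rule, the Natarajan dimension equals the length of the format up to a factor $\tilde O((mt)^8)$. The answer to Haghtalab's question about sample complexity thus depends on the ballot. It is positive for approval sets and bounded grades. For rankings it is negative in general and positive at polynomial rational order.

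Our bounds are polynomial only when $t$ is, so they do not give efficient learning of rules with exponential degree of consistency. We have not determined the best exponents of $m$ and $t$. Other open questions are whether polynomial time is possible for approval ballots at fixed $t\ge2$ without cell labels, and whether fewer than six voters already force superpolynomial sample complexity for rankings.

## References

Ben-David, S.; Cesa-Bianchi, N.; Haussler, D.; and Long, P. M. 1995. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences* 50(1):74–86.

Caragiannis, I., and Fehrs, K. 2022. The complexity of learning approval-based multiwinner voting rules. In *AAAI*. arXiv:2110.00254.

Daniely, A.; Sabato, S.; Ben-David, S.; and Shalev-Shwartz, S. 2015. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research* 16:2377–2404.

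Daniely, A., and Vardi, G. 2021. From local pseudorandom generators to hardness of learning. In *COLT*. arXiv:2101.08303.

Daugherty, Z.; Eustis, A. K.; Minton, G.; and Orrison, M. E. 2009. Voting, the symmetric group, and representation theory. *American Mathematical Monthly* 116(8):667–687.

Dixon, J. D., and Mortimer, B. 1996. *Permutation Groups*. Springer.

Dvir, Z.; Gopalan, P.; and Yekhanin, S. 2011. Matching vector codes. *SIAM Journal on Computing* 40(4):1154–1178.

Efremenko, K. 2012. 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing* 41(6):1694–1703.

Farrell, M.; Bordelon, B.; Trivedi, S.; and Pehlevan, C. 2022. Capacity of group-invariant linear readouts from equivariant representations. In *ICLR*. arXiv:2110.07472.

Grolmusz, V. 2000. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica* 20(1):71–86.

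Haghtalab, N. n.d. Learning generalized scoring rules. Manuscript, Carnegie Mellon University.

Liebeck, M. W., and Shalev, A. 2004. Fuchsian groups, coverings of Riemann surfaces, subgroup growth, random quotients and random walks. *Journal of Algebra* 276(2):552–601.

Mossel, E.; Procaccia, A. D.; and Rácz, M. Z. 2013. A smooth transition from powerlessness to absolute power. *Journal of Artificial Intelligence Research* 48:923–951.

Procaccia, A. D.; Zohar, A.; Peleg, Y.; and Rosenschein, J. S. 2009. The learnability of voting rules. *Artificial Intelligence* 173(12):1133–1149.

Sagan, B. E. 2001. *The Symmetric Group*. Second edition. Springer.

Smith, J. H. 1973. Aggregation of preferences with variable electorate. *Econometrica* 41(6):1027–1041.

Xia, L. 2025. A linear theory of multi-winner voting. arXiv:2503.03082.

Xia, L., and Conitzer, V. 2008. Generalized scoring rules and the frequency of coalitional manipulability. In *EC*, 109–118.

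Xia, L., and Conitzer, V. 2009. Finite local consistency characterizes generalized scoring rules. In *IJCAI*, 336–341.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3):441–466.

Young, H. P. 1975. Social choice scoring functions. *SIAM Journal on Applied Mathematics* 28(4):824–838.
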